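\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.8cm]{geometry}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[thm]{Definition}
\newtheorem{remark}[thm]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Sp}{\mathbb S}
\newcommand{\G}{\mathcal G}
\newcommand{\cN}{\mathcal N}
\newcommand{\e}{\varepsilon}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\CT}{\operatorname{CT}}
\newcommand{\near}{\varrho^{\mathrm{near}}_k}
\newcommand{\far}{\varrho^{\mathrm{far}}_k}
\numberwithin{equation}{section}

\title{Chi-Fields with the Most Critical Points in High Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\begin{abstract}
We ask which number $k$ of degrees of freedom gives a chi random field the largest expected number of critical points of positive value. We answer this as the dimension $m$ tends to infinity, when the inducing Gaussian field has a rotation invariant Hessian whose two parameters converge and satisfy a curvature bound, which is automatic in Euclidean space. The maximum lies well below $k=m$: for the Berry and Bargmann--Fock fields it is at $k=m/2+x_*\sqrt{m/2}+o(\sqrt m)$, with $x_*\approx0.765$. It exceeds the value for $k\gg m$ by a factor of order $m^{1/4}$, so it cannot be seen at the exponential scale. The proof rests on an exact formula for the density of critical values which contains no random determinant.

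\smallskip
\noindent\emph{AMS subject classification (2020 MSC)}: 60G60, 60B20, 58K05, 15A69.
\end{abstract}
\maketitle
\tableofcontents

\section{Introduction}

\subsection{Background}
The Kac--Rice formula expresses the mean number of critical points of a random field through the expected absolute value of a determinant \cite{AT,AW}. For isotropic Gaussian fields this determinant reduces to the Gaussian Orthogonal Ensemble, which leads to exact formulas and to sharp asymptotics in high dimension; see for instance \cite{Fyo04,ABC,KMI}.

Much less is known for the chi-field
\[
f_k=\sqrt{X_1^2+\dots+X_k^2},
\]
where the $X_i$ are independent copies of a Gaussian field $X$ on an $m$-dimensional manifold. Its high maxima were studied by Worsley \cite{Wor}, and its peaks in dimension three by Bloomfield et al.\ \cite{BFG}. Marinucci and Stecconi \cite{MS} consider all its critical points, on a general manifold. They prove that on a compact manifold those of positive value have finite mean number for every $k$, including $k\le m$, when $f_k$ may vanish. They represent the Hessian as a sum of a Wishart matrix, a Gaussian matrix and a random multiple of the identity. This sum is not a classical ensemble, and their explicit results concern high thresholds.

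\subsection{Motivations}
The setting of \cite{MS} attaches to one Gaussian field a sequence of finite numbers, one for each $k\ge1$. We ask:
\begin{quote}
\emph{How many degrees of freedom produce the most critical points?}
\end{quote}
Two answers suggest themselves. One is $k=\infty$, since each new square brings new randomness. The other is $k=m+1$, where the zeros of $f_k$ disappear and the Wishart matrix reaches full rank. If $X$ is a linear form on the sphere, both are right, as the number is $2\min(k,m+1)$. We shall see that for the usual isotropic models in high dimension both are wrong.

The question also has a meaning in optimization, since $f_k^2$ is the least squares cost of $k$ random equations in $m$ unknowns. For linear equations on the sphere its critical points were counted by Fyodorov and Tublin \cite{FT}. For nonlinear equations, algorithms are studied in \cite{MoS}, and the exponential growth rate of the number of minima is computed by the replica method in \cite{KD}. Rigorous growth rates for non-classical determinants and for the closely related bipartite spin glasses are obtained in \cite{BBM,McK}. Growth rates cannot answer our question: the rate turns out to be the same for all $k$ beyond a certain fraction of $m$.

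For homogeneous polynomials, the critical points of $f_k$ are singular vectors of a tensor, and $k=m+1$ is called the boundary format. Draisma and Horobe\c t \cite[Conjecture 1.3]{DH} conjectured that, for Gaussian tensors without symmetry, the mean real count does not increase beyond that format. We do not address their conjecture; the maximum that we find occurs long before the boundary format is reached.

\subsection{Discussion of Main Results}
We use the terminology of \cite{MS}.

\begin{definition}\label{def:field}
A smooth centered Gaussian field $X$ on a Riemannian manifold $M$ of dimension $m\ge2$ is \emph{normal} if $X$ and its derivatives along unit vectors have variance one. It has \emph{rotation invariant Hessian with parameters $(\sigma^2,\kappa)$} if, at every point and in every orthonormal frame, its Hessian $H$ satisfies
\[
\E H_{ij}H_{hl}=\sigma^2(\delta_{ih}\delta_{jl}+\delta_{il}\delta_{jh})+(\sigma^2+\kappa)\delta_{ij}\delta_{hl}.
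\]
In this case $\rho_k$ denotes the expected number, per unit volume, of critical points of $f_k$ with positive value.
\end{definition}

The parameter $\kappa$ is the sectional curvature of $M$ \cite[Section 12.2]{AT}. Isotropic normal fields on Euclidean spaces and on spheres are of this kind. We take one such field in each dimension and assume that
\begin{equation}\tag{A}\label{A}
\sigma^2\text{ and }\kappa\text{ have finite limits as }m\to\infty,\text{ and }\mu:=1+\sigma^2-\kappa\text{ has a positive limit.}
\end{equation}
The dependence on $m$ is not shown in the notation, and in a limiting expression each parameter stands for its limit. Set
\[
p=\frac1{1+\sigma^2},\qquad q=1-p,\qquad
\rho_*=\sqrt{\frac{32\,m}{\pi\mu}}\;\frac{(1+\sigma^2)^{(m+1)/2}}{\vol(\Sp^m)},
\]
where $\Sp^m$ is the unit sphere. With $\phi$ the standard Gaussian density, let
\[
\Psi(x)=\int_0^\infty y^{-1/2}\phi(y-x)\,dy .
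\]
This function has a unique maximum point $x_*$. Numerically, $x_*\approx0.765$ and $\Psi(x_*)\approx1.021$.

\begin{thm}\label{thm:max}
Assume \eqref{A}. For all large $m$ the supremum of $\rho_k$ over $k\ge1$ is attained, and every maximizer $k_*$ satisfies
\[
k_*=pm+x_*\sqrt{2pqm}+o(\sqrt m),\qquad
\rho_{k_*}\sim\Psi(x_*)\Big(\frac{pq^3m}{2}\Big)^{1/4}\rho_* .
\]
\end{thm}

The standard models satisfy \eqref{A}. In the table, the spheres have the radius that makes the field normal.
\[
\begin{array}{l|c|c|c}
\text{field}&\kappa&\sigma^2&\lim p\\ \hline
\text{Bargmann--Fock field on }\R^m&0&1&1/2\\
\text{Berry's random wave on }\R^m&0&\frac m{m+2}&1/2\\
\text{Kostlan polynomial of fixed degree }d\ge2&\frac1d&1-\frac1d&\frac d{2d-1}\\
\text{spherical harmonic of fixed degree }d\ge2&\frac m{d(d+m-1)}&\frac{m(1-\kappa)}{m+2}&\frac d{2d-1}
\end{array}
\]
For example, a Gaussian tensor in $\mathrm{Sym}^d\R^{m+1}\otimes\R^k$ has, on average, the most real singular vector pairs of nonzero singular value when $k\sim dm/(2d-1)$.

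Theorem \ref{thm:max} follows from a description of $\rho_k$ above, near and below $pm$.

\begin{thm}\label{thm:regimes}
Assume \eqref{A}, let $k=k(m)$ be any sequence of positive integers, and put $x=(k-pm)/\sqrt{2pqm}$.
\begin{enumerate}
\item[(i)] If $x\to+\infty$, with no upper restriction on $k$, then
\[
\frac{\rho_k}{\rho_*}\sim\sqrt{1+\frac{pq^2m}{k-pm}} .
\]
\item[(ii)] If $x$ has a finite limit, then
\[
\frac{\rho_k}{\rho_*}\sim\Big(\frac{pq^3m}{2}\Big)^{1/4}\Psi(x).
\]
\item[(iii)] Suppose that $\alpha=k/m$ has a limit in $(0,p)$. Put $\nu=\frac{p-\alpha}{p(1-\alpha)}$ and suppose that $\lim\nu<\lim\mu$, which holds in all the examples above. Then
\[
\frac{\rho_k}{\rho_*}\sim\sqrt{\frac{q\mu(1-\nu)}{2\nu(\mu-\nu)}}\;
\Big(\frac p\alpha\Big)^{k/2}\Big(\frac q{1-\alpha}\Big)^{(m-k)/2}.
\]
\item[(iv)] If $x\to-\infty$, then $\rho_k/\rho_*=o(m^{1/4})$.
\end{enumerate}
\end{thm}

Thus $\rho_*$ is the asymptotic value of $\rho_k$ for $k\gg m$. At $k=m+1$ the ratio $\rho_k/\rho_*$ tends to $\sqrt{1+pq}\le\sqrt5/2$, so by then the peak is essentially over.

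The reason for the peak appears in the critical values. Let $\mathsf t$ be the value of $f_k$ at a typical critical point: $\rho_k\,\mathbb P(\mathsf t\ge t)$ is the mean number, per unit volume, of critical points with value at least $t>0$.

\begin{thm}\label{thm:values}
In cases {\rm(i)--(iii)} of Theorem \ref{thm:regimes} we have, respectively, the following limits in law.
\begin{enumerate}
\item[(i)] If also $pm/k\to\theta$, then $(\mathsf t^2-k+pm)/\sqrt k$ tends to a centered Gaussian of variance
\begin{equation}\label{eq:Sigma}
\Sigma^2=2(1-p\theta)+4(1-\theta)/\mu .
\end{equation}
\item[(ii)] $\mathsf t^2/\sqrt{2pqm}$ tends to the law with density $y^{-1/2}\phi(y-x)/\Psi(x)$ on $y>0$.
\item[(iii)] $\mathsf t$ tends to the modulus of a centered Gaussian of variance $\mu/(\nu(\mu-\nu))$.
\end{enumerate}
\end{thm}

For $k\ge pm$, the squared critical values fill an interval of length of order $\sqrt k$ around $k-pm$. The proof shows that on this range the number of critical points per unit of level $t$ is always of order $\rho_*$. The corresponding range of $t$ has bounded length when $k-pm$ is comparable to $k$, and it stretches to length $m^{1/4}$ when the interval reaches zero.

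These results concern expectations and count all Morse indices together. They do not locate the maximizer in a given low dimension. The exact formula behind them, Proposition \ref{prop:exact}, holds in every dimension $m\ge2$.

\subsection{Plan of the paper}
Section \ref{sec:setting} fixes the notation and gives the Kac--Rice formula. Section \ref{sec:exact} removes the determinant from it. Section \ref{sec:asymp} analyzes the resulting integral and proves the three theorems.

\section{Setting and Background}\label{sec:setting}

\subsection{Notations}
\begin{enumerate}
\item[(i)] We put $n=m-1$, $\tau=\sigma^2+\kappa-1$ and $W_0=2\sigma^2+\tau$. Then $\mu=2\sigma^2-\tau$ and $W_0+\mu=4\sigma^2$.
\item[(ii)] $\phi_v$ is the centered Gaussian density with variance $v$, or with covariance $vI$ in several variables. $Z$ is a standard Gaussian variable.
\item[(iii)] For complex $z_1,z_2$ we write $\zeta=z_1+z_2$ and $w=z_1z_2$. The constant term of a Laurent series in $z_1,z_2$ is denoted by $\CT$. For the functions below it equals the average over any torus $|z_1|=|z_2|=r>0$.
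\item[(iv)] For $k\ge2$, $g_k(P)=P^{k-2}e^{-P}/(k-2)!$.
\end{enumerate}

\subsection{Definition of the main objects}
As in \cite{MS}, $A(k,m)$ is the Wishart matrix, that is, the Gram matrix of $m$ independent standard Gaussian vectors of $\R^k$. Let $\G_m(\sigma^2,\tau)$ be the centered Gaussian symmetric $m\times m$ matrix with covariance
$\sigma^2(\delta_{ih}\delta_{jl}+\delta_{il}\delta_{jh})+\tau\delta_{ij}\delta_{hl}$.

For a normal field one has $\E[XH]=-I$, and the gradient at a point is independent of $(X,H)$ at that point \cite[Section 12.2]{AT}. Hence $H+XI$ is independent of $X$ and has the law of $\G_m(\sigma^2,\tau)$. Its trace has nonnegative variance, so
\begin{equation}\label{eq:tau}
\tau\ge-2\sigma^2/m,\qquad W_0\ge\sigma^2 .
\end{equation}
In particular, \eqref{A} implies that $\sigma^2$ has a positive limit.

\begin{lemma}\label{lem:KR}
For every $k\ge1$, the mean number per unit volume of critical points of $f_k$ with value in a Borel set $E\subset(0,\infty)$ is $\int_E\varrho_k(t)\,dt$, where
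\[
\varrho_k(t)=(2\pi)^{-m/2}\,\pi_k(t)\,\E|\det S_t|,\qquad
S_t=t^{-1}A(k-1,m)-tI+\G_m(\sigma^2,\tau).
\]
Here $\pi_k$ is the density of the $\chi_k$ law and the two random matrices are independent.
\end{lemma}

\begin{proof}
We use the auxiliary Gaussian field $\varphi(\cdot,u)=\sum_iu_iX_i$ on $M\times\Sp^{k-1}$ from \cite[Section 5]{MS}. Its critical points of positive value correspond bijectively to those of $f_k$, through $u=(X_1,\dots,X_k)/f_k$, and the values agree. By symmetry it suffices to compute at $u=e_1$. There the gradient $(dX_1,X_2,\dots,X_k)$ is standard Gaussian and independent of the value and the Hessian. Given $\varphi=t$, the Hessian is
\[
\begin{pmatrix}\G_m(\sigma^2,\tau)-tI&\Gamma\\ \Gamma^T&-tI_{k-1}\end{pmatrix},
\]
where $\Gamma$ is an independent standard Gaussian $m\times(k-1)$ matrix. Its determinant has modulus $t^{k-1}|\det S_t|$. Now apply the Gaussian Kac--Rice formula \cite[Theorems 6.2 and 6.4]{AW} and use $\vol(\Sp^{k-1})(2\pi)^{-k/2}t^{k-1}e^{-t^2/2}=\pi_k(t)$.
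\end{proof}

\begin{remark}
In \cite[Theorem 3]{MS} the moment $\E\chi_k^{-m}$ appears as a separate factor. Conditioning on a vanishing gradient changes the law of $\chi_k$, so the weight $\chi_k^{-m}$ has to stay inside the expectation. In Lemma \ref{lem:KR} it is absorbed in $S_t$.
\end{remark}

\section{An exact formula for critical values}\label{sec:exact}

We write $|\det|$ as $\det^2/|\det|$ and express the reciprocal as an integral over a vector, a device familiar in physics (see \cite{Fyo05}). After conditioning on one column, only a second moment remains. Formulas of the following type are known for Gaussian and for Wishart matrices \cite{BH,Kos}. We give a direct proof of the mixed version that we need.

\begin{lemma}\label{lem:second}
Let $\gamma_1,\dots,\gamma_N$ be independent standard Gaussian vectors of $\R^n$, independent of a matrix $\G_n(\sigma^2,\tau')$. For real $c_1,\dots,c_N,y$,
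\begin{multline*}
\E\det\Big(\sum_ic_i\gamma_i\gamma_i^T+yI+\G_n(\sigma^2,\tau')\Big)^2\\
=\frac{n!\,(n+2)!}{12}\CT\bigg[\frac{(z_1-z_2)^4}{w^{n+2}}\,
e^{y\zeta+\sigma^2w+(\tau'-\sigma^2)\zeta^2/2}\prod_i(1+c_iz_1)(1+c_iz_2)\bigg].
\end{multline*}
\end{lemma}

\begin{proof}
First let $y=\sigma=\tau'=0$. By the Cauchy--Binet formula the determinant is $\sum_{|K|=n}c_K\det(\gamma_K)^2$, where $c_K=\prod_{i\in K}c_i$. If $|K\cap K'|=n-l$, orthogonalizing the common columns first gives
\[
\E\det(\gamma_K)^2\det(\gamma_{K'})^2=(l!)^2\prod_{i=l+1}^n i(i+2)=\frac{n!\,(n+2)!}{(l+1)(l+2)} .
\]
The monomial $c_Kc_{K'}$ comes from $\binom{2l}l$ ordered pairs $(K,K')$. On the right-hand side, its coefficient in $\prod_i(1+c_i\zeta+c_i^2w)$ is $w^{n-l}\zeta^{2l}$, and
\[
\CT\frac{(z_1-z_2)^4\zeta^{2l}}{w^{l+2}}
=\frac1\pi\int_0^\pi(2\sin\psi)^4(2\cos\psi)^{2l}d\psi=\frac{12}{(l+1)(l+2)}\binom{2l}l .
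\]
Monomials of degree other than $2n$ give no constant term. This proves the first case.

Now append $N'$ weights equal to $y/N'$ and $N'$ pairs of weights $\pm\sigma/\sqrt{2N'}$, and let $N'\to\infty$. The added matrix converges with all moments to $yI+\G_n(\sigma^2,0)$. The added factors converge to $e^{y\zeta-\sigma^2(z_1^2+z_2^2)/2}$. This proves the case $\tau'=0$. Averaging over a Gaussian shift of $y$ gives all $\tau'\ge0$. Both sides are polynomials in $\tau'$, so the admissible negative values follow.
\end{proof}

The next formula contains a free parameter $\beta\in(0,1]$, which will be chosen to suit the asymptotics. For $t,\lambda,\e>0$ put
\begin{equation}\label{eq:not}
\begin{gathered}
\nu=1-\beta^2,\qquad b=(\lambda^2-1)t,\qquad D=(\lambda-\beta)t,\\
U=\beta\lambda+\sigma^2,\qquad V=\lambda^2+\sigma^2+\e,\qquad W=W_0+\e,\\
P=\beta\lambda(t+z_1)(t+z_2),\qquad
Q(\zeta)=(D-\beta\zeta)^2+\nu(t+\zeta)^2+\frac{(b+\tau\zeta)^2}W-\kappa\zeta^2 .
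\end{gathered}
\end{equation}
Define also
\begin{equation}\label{eq:L}
L(z)=h_0\Big(t+\frac{\sigma^2+\e}Vz\Big)-\frac{\e z}V\big((\lambda^2+\sigma^2)t+\sigma^2z\big)
\end{equation}
and the following polynomial in $z_1,z_2$:
\begin{equation}\label{eq:R}
R=\E\,L(z_1)L(z_2),\qquad\text{where } h_0=\frac{\e(b+\tau\zeta)}W+\sqrt{\frac{\e W_0}W}\,Z .
\end{equation}

\begin{prop}\label{prop:exact}
For all $m\ge2$, $k\ge2$ and $\sigma>0$,
\begin{equation}\label{eq:exact}
\varrho_k(t)=\frac{(m+1)!\,\beta^{2-k}}{6\sqrt{2\pi}\,\vol(\Sp^m)}
\int_0^\infty\!\!\int_0^\infty
\CT\bigg[\frac{(z_1-z_2)^4}{w^{n+2}}\,g_k(P)\,e^{Uw-Q(\zeta)/2}R\bigg]
\frac{d\lambda\,d\e}{\e\,V^{n/2}\sqrt W},
\end{equation}
and the integrand is nonnegative. For $k=1$ the same holds with $\beta=1$, with $\lambda=0$ in place of the integral in $\lambda$, with $1$ in place of $g_k(P)$, and with $L(z)=h_0-\sigma^2\e z/V$.
\end{prop}

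\begin{proof}
If $S$ is invertible, the mean of $|Su|^{-m}$ over unit vectors $u$ is $1/|\det S|$, as one sees by computing the volume of $\{|Su|\le1\}$ in polar coordinates. The law of $S_t$ is invariant under orthogonal conjugation. Therefore
\begin{equation}\label{eq:column}
\E|\det S_t|=\E\frac{(\det S_t)^2}{|S_te_1|^m}
=\frac{\pi^{m/2}}{\Gamma(m/2)}\int_0^\infty\E\big[(\det S_t)^2\phi_\e(S_te_1)\big]\frac{d\e}\e .
\end{equation}

Let $k\ge2$, and let $\lambda t$ be the length of the first vector defining $A(k-1,m)$. The density of $\lambda$, multiplied by $\pi_k(t)$, is
\begin{equation}\label{eq:dens}
\pi_k(t)\,\pi_{k-1}(\lambda t)\,t=\sqrt{\frac2\pi}\,\frac{(\lambda t^2)^{k-2}}{(k-2)!}\,t^2e^{-(1+\lambda^2)t^2/2}.
\end{equation}
Given $\lambda$, we can write $S_t=\left(\begin{smallmatrix}h_0&h^T\\h&S'\end{smallmatrix}\right)$, where $h_0\sim N(b,W_0)$, $h=\lambda\gamma+\sigma\gamma'$, and
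\[
S'=\frac{\gamma\gamma^T+A(k-2,n)}t+\Big(\frac{\tau(h_0-b)}{W_0}-t\Big)I+\G_n\Big(\sigma^2,\tau-\frac{\tau^2}{W_0}\Big).
\]
Here $\gamma,\gamma'$ are standard Gaussian vectors of $\R^n$, and $h_0,\gamma,\gamma',A,\G_n$ are independent.

The weight $\phi_\e(h)$ has mean $(2\pi V)^{-n/2}$. Under the normalized weighted law, the pairs of coordinates $(\gamma_j,h_j)$ are independent centered Gaussians with covariance
\[
\mathsf C=\frac1V\begin{pmatrix}\sigma^2+\e&\lambda\e\\\lambda\e&(\lambda^2+\sigma^2)\e\end{pmatrix},
\qquad\det\mathsf C=\frac{\sigma^2\e}V .
\]
Thus $\gamma\gamma^T/t-hh^T/h_0$ is a sum of two terms as in Lemma \ref{lem:second}. Their weights $c_1,c_2$ are the eigenvalues of $\mathsf C\operatorname{diag}(1/t,-1/h_0)$, so that
\[
t\,h_0\,(1+c_1z)(1+c_2z)=L(z).
\]
Since $\det S_t=h_0\det(S'-hh^T/h_0)$, Lemma \ref{lem:second} applies conditionally on $\lambda$ and $h_0$, with $k-2$ further weights equal to $1/t$. The powers of $t$ are absorbed by \eqref{eq:dens}, leaving the factor $(P/\beta)^{k-2}L(z_1)L(z_2)/(k-2)!$.

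Completing the square, the integral in $h_0$ is
\begin{multline*}
\int\phi_\e(h_0)\,\phi_{W_0}(h_0-b)\exp\Big(\frac{\tau(h_0-b)\zeta}{W_0}-\frac{\tau^2\zeta^2}{2W_0}\Big)L(z_1)L(z_2)\,dh_0\\
=\int\phi_\e(h_0)\,\phi_{W_0}(h_0-b-\tau\zeta)L(z_1)L(z_2)\,dh_0=\phi_W(b+\tau\zeta)\,R .
\end{multline*}
The total exponent is then
\begin{equation}\label{eq:expo}
-\frac{(1+\lambda^2)t^2}2-t\zeta-\frac{\sigma^2(z_1^2+z_2^2)}2+\frac{\tau\zeta^2}2-\frac{(b+\tau\zeta)^2}{2W}
=-P+Uw-\frac{Q(\zeta)}2 .
\end{equation}
To collect the constants, use $(2\pi)^{-m}\pi^{m/2}\,n!/\Gamma(m/2)=1/\vol(\Sp^m)$. The integrand is nonnegative because it is a weighted mean of $(\det S_t)^2$. For $k=1$ there is no Wishart matrix, and the same computation applies without $\gamma$.
\end{proof}

\section{High-dimensional asymptotics}\label{sec:asymp}

Assume \eqref{A} and put
\[
s^2=\beta^2+\sigma^2,\qquad a=\frac{\beta^2}{s^2},\qquad
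\cN=\frac{\sqrt m\;s^m\beta^{-k}}{\vol(\Sp^m)} .
\]
We suppose that $\beta$ and $s^2-\kappa=\mu-\nu$ have positive limits. This is the case for $\beta=1$. Throughout, $m$ is large, and $c,C$ are positive constants independent of $m$, of $k$ and of the integration variables.

\subsection{The choice of contour}
Define
\[
\hat\kappa=\frac{\kappa V-U^2}{V+2U+\kappa},\qquad
\Lambda=\frac{U+2\hat\kappa_+}{s\sqrt V},\qquad
\Xi=D^2+\nu t^2+\frac{b^2}W,
\]
where $\hat\kappa_\pm=\max(\pm\hat\kappa,0)$. The next lemma is where the curvature bound enters.

\begin{lemma}\label{lem:Lambda}
{\rm(a)} For real $\xi$ we have $Q(\xi)=Q_0-\hat\kappa\xi^2$, where $Q_0\ge0$ and $\Xi\le C(Q_0+\xi^2)$.

{\rm(b)} There are $\delta>0$ and $\vartheta<1$ such that $\hat\kappa\le-c$ on the box $\mathcal B=\{|\lambda-\beta|\le\delta,\ 0\le\e\le\delta\}$, and $\Lambda\le\vartheta$ on $[0,\infty)^2\setminus\mathcal B$. We may take $\delta<\beta/2$.
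\end{lemma}

\begin{proof}
(a) Consider the vectors
\[
Y=\Big(D-\beta\xi,\ \sqrt\nu\,(t+\xi),\ \frac{b+\tau\xi}{\sqrt W}\Big),\qquad
\mathbf e=\big(-\lambda-\beta,\ \sqrt\nu,\ \sqrt W\big).
\]
Then $Q(\xi)=|Y|^2-\kappa\xi^2$ and $|\mathbf e|^2=V+2U+\kappa$. Since $b=(\lambda+\beta)D-\nu t$, we also have $\langle Y,\mathbf e\rangle=(U+\kappa)\xi$. Let $Q_0$ be the squared length of the component of $Y$ orthogonal to $\mathbf e$. Then $|Y|^2=Q_0+(U+\kappa)^2\xi^2/|\mathbf e|^2$, which gives the identity. The ratio $|U+\kappa|/|\mathbf e|$ is bounded, which gives the inequality.

(b) We have
\begin{equation}\label{eq:Lagr}
s^2V=U^2+\sigma^2(\lambda-\beta)^2+s^2\e .
\end{equation}
Hence $U\le s\sqrt V$, with equality only at $(\lambda,\e)=(\beta,0)$. For fixed $U,V$, the number $\hat\kappa$ is strictly increasing in $\kappa$. Since $\kappa<s^2$,
\[
s\sqrt V-U-2\hat\kappa>s\sqrt V-U-\frac{2(s^2V-U^2)}{V+2U+s^2}
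=\frac{(s\sqrt V-U)(\sqrt V-s)^2}{V+2U+s^2}\ge0 .
\]
So $\hat\kappa<0$ at $(\beta,0)$, and $\Lambda<1$ at every other point. Moreover $\hat\kappa\le\kappa$, so $\limsup\Lambda\le\beta/s<1$ as $(\lambda,\e)\to\infty$, uniformly in $m$. All this holds for the limiting parameters too, and (b) follows by continuity.
\end{proof}

For each $(\lambda,\e)$ we compute the constant term in \eqref{eq:exact} as the average $\langle\,\cdot\,\rangle$ over the torus of radius $r$, where
\[
r^2=\frac n{U+2\hat\kappa_+}\le\frac n{\sigma^2}.
\]
By Stirling's formula,
\begin{equation}\label{eq:J}
\begin{gathered}
\varrho_k(t)=(1+o(1))\,\frac{\beta^2m^2\cN}{6s}\iint\langle J\rangle\,d\lambda\,d\e,\\
J=\frac{(z_1-z_2)^4}{w^2}\Big(\frac n{e\,s\sqrt V\,w}\Big)^n g_k(P)\,e^{Uw-Q(\zeta)/2}\frac R{\e\sqrt W},
\end{gathered}
\end{equation}
where the $o(1)$ depends on $m$ only. We split $\varrho_k=\near+\far$ according to whether $(\lambda,\e)$ lies in $\mathcal B$ or not. On the torus, write
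\[
\xi_j=\operatorname{Re}z_j,\qquad \xi=\xi_1+\xi_2,\qquad
\Pi=\beta\lambda\,\frac{|t+z_1|^2+|t+z_2|^2}2=\beta\lambda(t^2+t\xi+r^2).
\]

\begin{lemma}\label{lem:bound}
For $k\ge2$,
\begin{equation}\label{eq:Jbound}
|J|\le C\,\frac{|z_1-z_2|^4}{r^4}\,\frac{\Lambda^n|R|}{\e\sqrt{kW}}
\exp\Big(-\frac{Q_0+\hat\kappa_-\xi^2+\sigma^2(\xi_1-\xi_2)^2}2-\big(\sqrt\Pi-\sqrt{k-2}\big)^2\Big).
\end{equation}
Moreover,
\begin{equation}\label{eq:Rbound}
|R|\le C\e\,(t^2+m)(1+m\e+\Xi)\quad\text{if }\e\le1,\qquad
|R|\le C(1+t)^2(m+\Xi)^2\quad\text{always}.
\end{equation}
\end{lemma}

\begin{proof}
Take real parts on the left of \eqref{eq:expo}. We have
\[
\operatorname{Re}(z_1^2+z_2^2)=\xi^2-2r^2+(\xi_1-\xi_2)^2 .
\]
The other terms form a real quadratic polynomial in $\zeta$ with leading coefficient $\frac12\tau(1-\tau/W)$, which is at least $-C/m$ by \eqref{eq:tau}. As $|\zeta|^2\le Cm$, replacing $\zeta$ by $\xi$ in these terms costs at most $C$. So the real part of \eqref{eq:expo} is at most
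\[
C-\Pi+Ur^2-\tfrac12Q(\xi)-\tfrac12\sigma^2(\xi_1-\xi_2)^2 .
\]
Since $\xi^2\le4r^2$, we have $Ur^2+\frac12\hat\kappa_+\xi^2\le n$. Also $|P|\le\Pi$ and $n/(s\sqrt V r^2)=\Lambda$. Finally, Stirling's bound and $\log y\le2(\sqrt y-1)$ give
$g_k(\Pi)\le Ck^{-1/2}\exp(-(\sqrt\Pi-\sqrt{k-2})^2)$. This proves \eqref{eq:Jbound}.

By \eqref{eq:L}, $|L(z_j)|\le(|h_0|+\e r)(t+r)$, and the first bound in \eqref{eq:Rbound} follows from \eqref{eq:R}. For the second, put $\eta=h_0-b$ and rewrite \eqref{eq:L} as
\[
L(z)=tb+t\eta+z\,\frac{(\sigma^2+\e)\eta+\big((\lambda^2-1)\sigma^2-(1+\sigma^2)\e\big)t}V-\frac{\sigma^2\e}Vz^2 .
\]
Here $tb=D(D+2\beta t)-\nu t^2$, so $|L(z_j)|\le C(1+t)(m+\Xi+|\eta|^2)$. Since
$\eta=\tau\zeta-W_0(b+\tau\zeta)/W+\sqrt{\e W_0/W}\,Z$, we have $\E|\eta|^4\le C(m+\Xi)^2$.
\end{proof}

\subsection{The contribution away from the saddle point}

\begin{lemma}\label{lem:far}
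For $k\ge2$ we have $\int_0^\infty\far(t)\,dt\le Ce^{-cm}\cN$. For $k=1$ and $\beta=1$ we have $\rho_1\le Ce^{-cm}\cN$.
\end{lemma}

\begin{proof}
Let $k\ge2$. From $|\sqrt\Pi-\sqrt{\beta\lambda}\,t|\le\sqrt{\beta\lambda}\,r\le\sqrt m$ we get $|\sqrt\Pi-\beta t|\le|D|+\sqrt m$. Together with Lemma \ref{lem:Lambda}(a), this gives
\[
\Xi+(\beta t-\sqrt k)^2\le C\Big(m+Q_0+\big(\sqrt\Pi-\sqrt{k-2}\big)^2\Big).
\]
So, for every small $c_0>0$, the exponential in \eqref{eq:Jbound} is at most
$\exp(2Cc_0m-2c_0\Xi-2c_0(\beta t-\sqrt k)^2)$.
Outside $\mathcal B$ we have $\Lambda^n\le\vartheta^n$, and we fix $c_0$ so that $\vartheta e^{2Cc_0}<1$. By \eqref{eq:Rbound}, outside $\mathcal B$,
\[
m^2|J|\le Ce^{-cm}\,\frac{(1+t)^2}{\sqrt k\,(1+\e)^{3/2}}\;e^{-c_0\Xi-c_0(\beta t-\sqrt k)^2}.
\]
It remains to see that the factor after $e^{-cm}$ has an integral bounded uniformly in $k$.

On $\lambda\le2$, the integral of $e^{-c_0D^2}$ in $\lambda$ is at most $C/(1+t)$, and the remaining integrals in $t$ and $\e$ are bounded. On $\lambda>2$ we have $D\ge\lambda t/2$ and $b\ge\lambda^2t/2$. The integral in $t$ of $(1+t)^2e^{-c_0\Xi}$ is therefore at most
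\[
C\Big(\lambda^2+\frac{\lambda^4}{1+\e}\Big)^{-1/2}\le C\lambda^{-3/2}(1+\e)^{1/4},
\]
and $\lambda^{-3/2}(1+\e)^{-5/4}$ is integrable on this region.

For $k=1$, the proof of Lemma \ref{lem:bound} applies to the last case of Proposition \ref{prop:exact} and gives the same bounds without the term in $\Pi$. The line $\lambda=0$ lies outside $\mathcal B$, and $\Xi\ge t^2$ on it. The argument above gives $m^2|J|\le Ce^{-cm}(1+\e)^{-3/2}e^{-ct^2}$, which suffices.
\end{proof}

\subsection{The contribution of the saddle point}

\begin{lemma}\label{lem:near}
Let $k\ge2$ and $\ell=\sqrt{\beta^2t^2+am}$. Then
\begin{equation}\label{eq:dom}
0\le\near(t)\le C\cN\exp\big(-c(\ell-\sqrt k)^2-c\nu t^2\big).
\end{equation}
{\rm(a)} Let $\beta=1$ and $pm/k\to\theta\in[0,1]$, and let $t=t(m)>0$ satisfy $(t^2-k+pm)/\sqrt k\to T\in\R$. Then, with $\Sigma^2$ as in \eqref{eq:Sigma},
\[
\near(t)/\rho_*\longrightarrow2\sqrt{1-\theta+q^2\theta}\;\phi_{\Sigma^2}(T).
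\]
{\rm(b)} Let $am=k$ and $\lim\beta<1$, and let $t>0$ be fixed. Then
\[
\near(t)/\cN\longrightarrow\frac{4\sqrt2\,\sigma\beta}{\pi\sqrt\mu}\exp\Big(-\frac{\nu(\mu-\nu)t^2}{2\mu}\Big).
\]
\end{lemma}

\begin{proof}
\emph{Step 1: domination.} On $\mathcal B$ we have $r^2=n/U$. Substitute
\[
\lambda=\beta\Big(1+\frac u\ell\Big),\qquad \e=\frac vm,\qquad
z_j=\pm ir\,e^{\mp i\psi_j/r},\quad|\psi_j|\le\frac{\pi r}2,
\]
with one choice of sign for each $j$. The measure $d\lambda\,d\e\,\langle\,\cdot\,\rangle$ becomes
\begin{equation}\label{eq:jac}
\frac{\beta}{\ell\,m\,(2\pi r)^2}\,du\,dv\,d\psi_1\,d\psi_2 .
\end{equation}
Note that $u^2=D^2+m(\lambda-\beta)^2/s^2$ and $|\xi_j|\ge2|\psi_j|/\pi$. By \eqref{eq:Lagr}, $\Lambda^n\le e^{-cm(\lambda-\beta)^2-cv}$. By Lemma \ref{lem:Lambda}, $Q_0+\hat\kappa_-\xi^2\ge c(\Xi+\xi^2)$. Next,
\[
|\Pi-\ell^2|=\big|\beta tD+\beta\lambda t\xi+(\beta\lambda r^2-am)\big|\le C\ell\,(1+|u|+|\xi|),
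\]
so $|\sqrt\Pi-\ell|\le C(1+|u|+|\xi|)$. Since $t^2+m\le C\ell^2$, Lemma \ref{lem:bound} gives
\[
|J|\le C\,\frac{|z_1-z_2|^4}{r^4}\,\frac{\ell^2}{\sqrt k}\,
\exp\Big(-c\big[u^2+v+\psi_1^2+\psi_2^2+\nu t^2+(\ell-\sqrt k)^2\big]\Big).
\]
With \eqref{eq:J}, \eqref{eq:jac} and $\ell/\sqrt k\le1+|\ell-\sqrt k|$, this proves \eqref{eq:dom}. It also allows us to take limits under the integral. The two choices with equal signs contribute nothing in the limit, because there $|z_1-z_2|/r\to0$. The other two contribute equally, so we take the upper sign for $z_1$ and the lower sign for $z_2$.

\emph{Step 2: pointwise limits.} In case (b) put $\theta=1$ and $T=0$. Then in both cases
\[
\ell\sim\sqrt k\to\infty,\qquad \frac{am}k\to\theta,\qquad\frac{\beta^2t^2}k\to1-\theta,\qquad\frac{\ell^2-k}{\sqrt k}\to T .
\]
Let $z=\psi_1+\psi_2$ and $y=\beta(\psi_1-\psi_2)$, and fix $u,v,y,z$. We have $w=r^2e^{-iy/(\beta r)}$ and $\beta^2r^2\sim am$. Hence
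\[
\zeta\to z,\qquad D\to\sqrt{1-\theta}\,u,\qquad\frac{(z_1-z_2)^4}{w^2}\to16,\qquad
\Big(\frac{r^2}w\Big)^ne^{Uw-n}\to e^{-y^2/(2a)},
\]
and $\Lambda^n\to\exp\big(-\frac12(1-a)\theta u^2-\frac v{2s^2}\big)$ by \eqref{eq:Lagr}. Expanding $P=\beta\lambda(t^2+t\zeta+w)$, with $\beta\lambda r^2=an(1+(1-a)u/\ell+O(\ell^{-2}))$, we find
\[
\frac{P-k}{\sqrt k}\to\Omega:=T+(1-a\theta)u+\sqrt{1-\theta}\,z-i\sqrt\theta\,y .
\]
By Stirling's formula, $\sqrt{2\pi k}\,g_k(P)\to e^{-\Omega^2/2}$. From \eqref{eq:L} and \eqref{eq:R},
\[
\frac{\beta L(z_j)}{\sqrt{\e k}}\to\Big(Z\mp\frac{i\sqrt v}s\Big)\big(\sqrt{1-\theta}\pm i(1-a)\sqrt\theta\big)
\]
in mean square. Thus
\[
\frac{\beta^2R}{\e k}\to\Big(1+\frac v{s^2}\Big)\Delta,\qquad\Delta:=1-\theta+(1-a)^2\theta .
\]
Finally $Q(\zeta)\to Q_*$. Using $\mu=2\sigma^2-\tau$ and $W_0+\mu=4\sigma^2$, we get in cases (a) and (b), respectively,
\[
Q_*=\frac{\sigma^2\mu}{W_0}\Big(z-\frac{\sqrt{1-\theta}\,u}{\sigma^2}\Big)^2+\frac{(1-\theta)u^2}q,
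\qquad
Q_*=\frac{\sigma^2\mu}{W_0}\Big(z+\frac{2\nu t}\mu\Big)^2+\frac{\nu(\mu-\nu)t^2}\mu .
\]

\emph{Step 3: the Gaussian integrals.} We have $d\psi_1d\psi_2=dy\,dz/(2\beta)$, and
\[
\int_0^\infty\Big(1+\frac v{s^2}\Big)e^{-v/(2s^2)}dv=6s^2,\qquad
\int_\R e^{-y^2/(2a)-\Omega^2/2}dy=2\pi\sqrt a\,\phi_{1-a\theta}(\operatorname{Re}\Omega).
\]
Collecting the factors in \eqref{eq:J} and \eqref{eq:jac},
\begin{equation}\label{eq:lim}
\frac{\near(t)}\cN\to\frac{16\,s^3\sqrt a\,\Delta}{(2\pi)^{3/2}\sqrt{W_0}}
\iint\phi_{1-a\theta}(\operatorname{Re}\Omega)\,e^{-((1-a)\theta u^2+Q_*)/2}\,du\,dz .
\end{equation}

In case (a), $a=p=s^{-2}$. With $z'=z-\sqrt{1-\theta}\,u/\sigma^2$,
\[
q\theta u^2+Q_*=\frac\Delta qu^2+\frac{\sigma^2\mu}{W_0}z'^2,\qquad
\operatorname{Re}\Omega=T+\frac\Delta qu+\sqrt{1-\theta}\,z' .
\]
The double integral is therefore $2\pi\sqrt{pW_0/(\Delta\mu)}$ times the value at $T$ of a centered Gaussian density, of variance
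\[
1-p\theta+\frac\Delta q+\frac{(1-\theta)W_0}{\sigma^2\mu}=\Sigma^2 .
\]
So the limit in \eqref{eq:lim} is $16s\sqrt{\Delta/(2\pi\mu)}\,\phi_{\Sigma^2}(T)$. Since $\rho_*=8s\cN/\sqrt{2\pi\mu}$, this proves (a).

In case (b), $\Delta=(1-a)^2$ and $\operatorname{Re}\Omega=(1-a)u$. The integral in $u$ is $1/(\sqrt2(1-a))$. The integral in $z$ is $\sqrt{2\pi W_0/(\sigma^2\mu)}\,e^{-\nu(\mu-\nu)t^2/(2\mu)}$. Since $s^3\sqrt a\,(1-a)=\beta\sigma^2$, this proves (b).
\end{proof}

\subsection{Proof of Theorems \ref{thm:regimes} and \ref{thm:values}}
First take $\beta=1$, so that $\cN$ and $\rho_*$ are comparable. The case $k=1$ is settled by Lemma \ref{lem:far}, so let $k\ge2$. Put
\[
T_0=\frac{k-pm}{\sqrt k},\qquad T=\frac{t^2}{\sqrt k}-T_0=\frac{\ell^2-k}{\sqrt k}.
\]
Then $|T|\le1+2(\ell-\sqrt k)^2$. By Lemma \ref{lem:far} and \eqref{eq:dom},
\begin{equation}\label{eq:final}\frac{\rho_k}{\rho_*}=\frac{k^{1/4}}2\int_{-T_0}^\infty\frac{\near(t)}{\rho_*}\,\frac{dT}{\sqrt{T_0+T}}+O(e^{-cm}),
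\qquad\frac{\near(t)}{\rho_*}\le Ce^{-c|T|}.
\end{equation}

(i) Here $T_0\to+\infty$. Passing to subsequences, we may assume that $pm/k\to\theta\in[0,1]$. The range $T\le-T_0/2$ contributes $O(\sqrt{T_0}\,e^{-cT_0/2})=o(T_0^{-1/2})$ to the integral. On the remaining range $\sqrt{T_0/(T_0+T)}$ is bounded and tends to one. Lemma \ref{lem:near}(a) and dominated convergence give
\[
\frac{\rho_k}{\rho_*}\sim k^{1/4}\sqrt{\frac{1-\theta+q^2\theta}{T_0}}
\sim\sqrt{\frac{k-pm+pq^2m}{k-pm}} .
\]

(ii) Here $k\sim pm$, $\theta=1$, $\Sigma^2=2q$ and $T_0\to\sqrt{2q}\,x$. Substitute $T_0+T=\sqrt{2q}\,y$ in \eqref{eq:final}. The integrand is dominated by $Cy^{-1/2}e^{-cy}$, and Lemma \ref{lem:near}(a) gives
\[
\frac{\rho_k}{\rho_*}\sim(pm)^{1/4}\,q\,(2q)^{-1/4}\,\Psi(x).
\]

(iv) Here $k\le m$ and $T_0\to-\infty$, and \eqref{eq:final} gives $\rho_k/\rho_*\le Cm^{1/4}e^{-c|T_0|}+Ce^{-cm}$.

(iii) Now choose $\beta^2=\sigma^2\alpha/(1-\alpha)$. Then $am=k$, and $1-\beta^2$ is the number $\nu$ in the statement, so the standing assumptions of this section hold. By Lemma \ref{lem:far}, Lemma \ref{lem:near}(b) and \eqref{eq:dom},
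\[
\rho_k\sim\frac{4\sigma\beta}{\sqrt{\pi\nu(\mu-\nu)}}\,\cN .
\]
To divide by $\rho_*$, note that $s^2/(1+\sigma^2)=q/(1-\alpha)$ and $\beta^2=q\alpha/(p(1-\alpha))$. Hence
\[
\frac{\cN}{\rho_*}=\sqrt{\frac{\pi\mu p}{32}}\,\Big(\frac p\alpha\Big)^{k/2}\Big(\frac q{1-\alpha}\Big)^{(m-k)/2},
\]
and the stated formula follows from $\sigma^2p=q$.

This proves Theorem \ref{thm:regimes}. In (i), (ii) and (iii) we may insert in the integral a bounded continuous function of $T$, $y$ and $t$, respectively. The same dominated convergence arguments then prove Theorem \ref{thm:values}. \qed

\subsection{Proof of Theorem \ref{thm:max}}
The function $\Psi$ is positive and tends to zero at $\pm\infty$. We have $\Psi'+x\Psi=\int_0^\infty y^{1/2}\phi(y-x)\,dy$, and the derivative of the right-hand side is $\Psi/2$. Thus
\[
\Psi''+x\Psi'+\tfrac12\Psi=0 .
\]
Every critical point of $\Psi$ is therefore a strict local maximum, so there is exactly one, namely $x_*$.

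By Theorem \ref{thm:regimes}(ii), the integer $k$ nearest to $pm+x_*\sqrt{2pqm}$ has $\rho_k\sim\Psi(x_*)(pq^3m/2)^{1/4}\rho_*$. Part (i) applies to every sequence with $k\ge m$, so $\sup_{k\ge m}\rho_k=O(\rho_*)$. Hence the supremum over all $k$ is attained for large $m$.

Consider any sequence of maximizers. By parts (i) and (iv), $\rho_k=o(m^{1/4}\rho_*)$ along every subsequence with $|x|\to\infty$, so the corresponding values of $x$ are bounded. By part (ii), each of their limit points maximizes $\Psi$. Thus $x\to x_*$, and both assertions follow. \qed

\begin{thebibliography}{BFG+16}

\bibitem[AB\v C13]{ABC}
A. Auffinger, G. Ben Arous and J. \v Cern\'y.
Random matrices and complexity of spin glasses.
{\em Comm. Pure Appl. Math.}, 66:165--201, 2013.

\bibitem[AT07]{AT}
R. J. Adler and J. E. Taylor.
{\em Random fields and geometry}. Springer, 2007.

\bibitem[AW09]{AW}
J.-M. Aza\"is and M. Wschebor.
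{\em Level sets and extrema of random processes and fields}. Wiley, 2009.

\bibitem[BBM22]{BBM}
G. Ben Arous, P. Bourgade and B. McKenna.
Exponential growth of random determinants beyond invariance.
{\em Probab. Math. Phys.}, 3:731--789, 2022.

\bibitem[BFG+16]{BFG}
J. K. Bloomfield, S. H. P. Face, A. H. Guth, S. Kalia, C. Lam and Z. Moss.
Number density of peaks in a chi-squared field. Preprint, 2016.

\bibitem[BH01]{BH}
E. Br\'ezin and S. Hikami.
Characteristic polynomials of real symmetric random matrices.
{\em Comm. Math. Phys.}, 223:363--382, 2001.

\bibitem[DH16]{DH}
J. Draisma and E. Horobe\c t.
The average number of critical rank-one approximations to a tensor.
{\em Linear Multilinear Algebra}, 64:2498--2518, 2016.

\bibitem[FT22]{FT}
Y. V. Fyodorov and R. Tublin.
Optimization landscape in the simplest constrained random least-square problem.
{\em J. Phys. A}, 55:244008, 2022.

\bibitem[Fyo04]{Fyo04}
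Y. V. Fyodorov.
Complexity of random energy landscapes, glass transition, and absolute value of the spectral determinant of random matrices.
{\em Phys. Rev. Lett.}, 92:240601, 2004.

\bibitem[Fyo05]{Fyo05}
Y. V. Fyodorov.
Counting stationary points of random landscapes as a random matrix problem.
{\em Acta Phys. Polon. B}, 36:2699--2707, 2005.

\bibitem[KD24]{KD}
J. Kent-Dobias.
Conditioning the complexity of random landscapes on marginal optima.
{\em Phys. Rev. E}, 110:064148, 2024.

\bibitem[KMI26]{KMI}
S. Kuriki, T. Matsubara and S. Iso.
Expected number density of critical points of smooth Gaussian random fields in arbitrary dimensions.
arXiv:2607.23903, 2026.

\bibitem[K\"os11]{Kos}
H. K\"osters.
Characteristic polynomials of sample covariance matrices.
{\em J. Theoret. Probab.}, 24:545--576, 2011.

\bibitem[McK24]{McK}
B. McKenna.
Complexity of bipartite spherical spin glasses.
{\em Ann. Inst. Henri Poincar\'e Probab. Stat.}, 60:636--657, 2024.

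\bibitem[MoS23]{MoS}
A. Montanari and E. Subag.
Solving overparametrized systems of random equations: I. Model and algorithms for approximate solutions.
arXiv:2306.13326, 2023.

\bibitem[MS24]{MS}
D. Marinucci and M. Stecconi.
Critical points of chi-fields. arXiv preprint, September 2024.

\bibitem[Wor94]{Wor}
K. J. Worsley.
Local maxima and the expected Euler characteristic of excursion sets of $\chi^2$, $F$ and $t$ fields.
{\em Adv. in Appl. Probab.}, 26:13--42, 1994.

\end{thebibliography}
\end{document}
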